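\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\E}{\mathbf{E}}

\begin{document}
\title{Rounds of adaptivity in query-optimal\\ estimation of unitary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional unitary channel can be estimated to diamond-norm error $\eps$ on a single qudit with the optimal $O(d^2/\eps)$ queries, using $O(\log(1/\eps))$ rounds of classical feedback [Haah, Kothari, O'Donnell, and Tang, FOCS 2023]. We ask how many rounds are needed. For forward queries and $\eps\le d^{-\Omega(1)}$, the answer is $\Theta(\log\log d)$. We give an $r$-round algorithm on one qudit that makes $O(d^{2+1/2^r}/\eps)$ queries. Our main result is a lower bound: when $\eps\le 1/d$, every $r$-round algorithm that does not query the inverse, and reads out at most $m\ge\log_2 d$ qubits per experiment, makes $d^{2+\Omega(1/8^r)}/(m^2\eps)$ queries, up to a constant factor. The experiments may have any depth and any amount of workspace. To our knowledge, a lower bound exceeding $d^2/\eps$ at unrestricted depth was previously known only for one round. The proof rests on a large-deviation bound for the sensitivity of a circuit to a random Hamiltonian.
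\end{abstract}

\section{Introduction}

The most precise ways to measure a quantum gate repeat it many times, so that a small discrepancy grows into a visible one. For a gate with many parameters, the repetitions must be interleaved with controls that make all the discrepancies add up, and the right controls depend on the gate. An experimenter therefore alternates between collecting data and recalibrating the controls. We study how many alternations are needed.

Say that an algorithm \emph{$\eps$-estimates} unitaries if, given queries to any $d\times d$ unitary $Z$, with probability at least $\frac23$ it outputs a unitary whose channel is within $\eps$ of that of $Z$ in diamond norm. Haah, Kothari, O'Donnell, and Tang~\cite{HKOT} showed that this takes $\Theta(d^2/\eps)$ queries. Their algorithm uses one qudit. It repeatedly ``shifts to the identity'': it replaces $Z$ by $ZV^\dagger$, where $V$ is the current estimate, and runs tomography on a power of the result. There are about $\log_2(1/\eps)$ shifts, and each one needs feedback from the earlier measurements.

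An \emph{$r$-round} algorithm runs $r$ batches of experiments and chooses each batch from the outcomes of the earlier ones (see Section~\ref{sec:model}). Our first result shows that far fewer rounds suffice.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$, $0<\eps\le1$, and $r\ge1$. There is an $r$-round algorithm on a single qudit that $\eps$-estimates unitaries using
\[
O\Big(\frac{d^2}{\eps}\cdot\min\big\{d^{1/2^r},\ \eps^{-1/(2^r-1)}\big\}\Big)
\]
queries to $Z$.
\end{theorem}

Our main result is that the exponent of the overhead cannot decay faster than exponentially in $r$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $0<\eps\le\frac1{10}$, $r\ge1$, and $m\ge\log_2d$. Consider an $r$-round algorithm that $\eps$-estimates unitaries using queries to $Z$ and controlled-$Z$, but not $Z^\dagger$. If each of its experiments reads out at most $m$ qubits, then it makes
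\[
\Omega\Big(\frac{d^2}{\eps}\cdot\frac{\min\{d^{2/5},\,1/\eps\}^{4/8^r}}{m^2}\Big)
\]
queries. The depth and the workspace of the experiments are unrestricted.
\end{theorem}

The implied constants are universal; in particular, they do not depend on $r$. Together the theorems determine the number of rounds up to a constant factor.

\begin{corollary}\label{cor:rounds}
Let $d\to\infty$ and $\eps\le\exp(-(\log\log d)^2)$. For algorithms without inverse queries that use one qudit, or more generally read out $(\log d)^{O(1)}$ qubits per experiment,
\[
\Theta\big(\log\log\min\{d,1/\eps\}\big)
\]
rounds are necessary and sufficient to $\eps$-estimate unitaries with $O(d^2/\eps)$ queries. They remain necessary with a budget of $(d^2/\eps)(\log d)^{O(1)}$ queries.
\end{corollary}

\paragraph{Notation.}
Logarithms are natural unless a base is shown. We write $\norm\cdot$ for Hilbert-space and operator norms, and $\norm\cdot_1$ for the trace norm. The letters $c,C$ denote positive universal constants that may change between lines. Hermitian $d\times d$ matrices carry the inner product $\Tr(XY)$. We fix an orthonormal basis $X_1,\dots,X_{d^2}$ and write $\partial_a$ for the derivative along $X_a$. Every complex matrix $Y$ satisfies
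\begin{equation}\label{eq:basis}
\sum_a\Tr(X_aY)X_a=Y,\qquad \sum_aX_aYX_a=\Tr(Y)\,\id.
\end{equation}
Finally, $\Gamma=d^{-1/2}\sum_a\xi_aX_a$, with independent standard Gaussians $\xi_a$, is a GUE matrix. We call the law of $x_0+\eta\Gamma$ a \emph{Gaussian of width $\eta$}.

\subsection{Preliminaries: Distances and known bounds}

Let $\dist_0$ be the bi-invariant path metric on the unitary group induced by the operator norm, and put $\dist(U,V)=\min_\theta\dist_0(U,e^{\ii\theta}V)$. This lies between $\frac12$ and $\frac\pi2$ times the diamond norm of the difference of the two channels~\cite[Proposition~1.6]{HKOT}. Moreover, $\dist(U,\id)\le\delta$ holds exactly when $U$ equals $e^{\ii H}$ up to phase for a Hermitian $H$ with $\norm H\le\delta$.

\begin{lemma}[Following {\cite[Lemma~3.2]{HKOT}}]\label{lem:log}
If $H,H'$ are Hermitian of norm at most $\frac1{16}$, then
\[
\dist(e^{\ii H},e^{\ii H'})\le\min_\theta\norm{H-H'-\theta\id}\le\pi\dist(e^{\ii H},e^{\ii H'}).
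\]
\end{lemma}
\begin{proof}
For the first inequality, exponentiate the segment from $H$ to $H'+\theta\id$. For the second, note that $\dist_0(e^{\ii H},e^{\ii H'})\le\frac18$. By the triangle inequality, the phase attaining $\dist$ has $|\theta|\le\frac14$. Then $H$ and $H'+\theta\id$ have norm at most $1/\pi$, and parts (d) and (b) of the cited lemma give the claim.
\end{proof}

We use the following results as black boxes.

\begin{proposition}\label{prop:known}
Let $d\ge2$, $0<\alpha\le1$, and $0<\beta\le\frac12$.
\begin{enumerate}
\item[(a)] One round on one qudit suffices to estimate $Z$ to error $\alpha$ in $\dist$, with failure probability $\beta$, using $O(d^2\alpha^{-2}\log(1/\beta))$ queries~\cite[Theorem~2.1]{HKOT}.
\item[(b)] The same holds with $O(d^{5/2}\alpha^{-1}\log(1/\beta))$ queries, by \cite[Theorem~1]{ZWYZ} and the confidence boosting of~\cite[Proposition~2.4]{HKOT}.
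\item[(c)] For $\eps\le\frac1{10}$, every algorithm that $\eps$-estimates unitaries makes $\Omega(d^2/\eps)$ queries, even with controlled queries~\cite[Theorem~1.2]{HKOT}.
\end{enumerate}
\end{proposition}

\subsection{Experiments and rounds}\label{sec:model}

\begin{definition}
An \emph{experiment with $p$ queries} acts on $S\otimes A$, where $S=\mathbb C^d$ and $A$ has any finite dimension. It starts in a state $\ket0$ and alternates known unitaries with the queries
\[
Z\otimes\Pi_k+\id\otimes(\id-\Pi_k),\qquad k=1,\dots,p,
\]
where each $\Pi_k$ is a known projector on $A$. It \emph{reads out $m$ qubits} if it ends by applying a POVM to a subsystem of dimension at most $2^m$ and discarding the rest.
\end{definition}

Taking $\Pi_k=\id$ gives an ordinary query. By dilation, the definition covers noisy controls, resets, and mid-circuit measurements whose outcomes are used only inside the experiment. Every experiment on an $m$-qubit device with a final measurement reads out at most $m$ qubits.

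\begin{definition}
An \emph{$r$-round algorithm} draws a random seed $Y_0$. In round $j=1,\dots,r$, it chooses a list of experiments as a function of $Y_{<j}=(Y_0,\dots,Y_{j-1})$, runs them independently, and records their outcomes as $Y_j$. Its output is a function of $Y_{\le r}$. It makes $Q$ queries if the total over all experiments never exceeds $Q$.
\end{definition}

\subsection{Prior work}

\paragraph{One round.}
Zheng, Wang, Yu, and Zhang~\cite{ZWYZ} give the closest result. They show that nonadaptive estimation on one qudit takes $O(\min\{d^2/\eps^2,d^{5/2}/\eps\})$ queries, and that this is optimal up to $O(\sqrt{\log d})$ with polynomial ancilla dimension. For $r=1$, Theorem~\ref{thm:upper} is their upper bound, and their lower bound is stronger than Theorem~\ref{thm:lower}. Like them, we use Gaussian perturbations, bound short experiments by their sensitivity, and bound long experiments by their output size. Their sensitivity bound averages over a hidden Haar-random unitary that is independent of the circuit. That independence is lost after the first round.

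\paragraph{Large memory.}
He, Li, and Yang~\cite{HLY} attain $O(d^2/\eps)$ queries with one parallel experiment, and Scully and Zhou~\cite{SZ} independently come within a logarithmic factor. Both protocols end with a joint measurement of a large register. So some restriction like our bound on the readout is necessary.

\paragraph{Feedback and batches.}
Adaptive cancellation of an unknown Hamiltonian appears in multiparameter metrology~\cite{Yuan,KU}. Obstructions to Heisenberg scaling are known when the \emph{number of controls} is limited~\cite{DOS}; we allow arbitrary controls and limit the information available when they are chosen. Doubly exponential schedules and multiscale lower bounds are familiar from batched bandits and batched optimization~\cite{PRCS,DRY}. Our schedule is of this kind, and the upper bound is otherwise assembled from~\cite{HKOT,ZWYZ}.

\subsection{Techniques}

\paragraph{Upper bound.}
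An estimate of accuracy $\delta$ lets us raise the residual $ZV^\dagger$ to a power of order $1/\delta$. Learning this power to accuracy $\delta'/\delta$ gives an estimate of accuracy $\delta'$ at cost $d^2\delta/\delta'^2$. With a budget of $d^2/\eps$, each round therefore replaces the ratio $\delta/\eps$ by its square root.

\paragraph{Lower bound.}
Write $Z=e^{\ii x}$. We attach to each $p$-query experiment a number $g(x)\le p$, its \emph{gain}. A random perturbation of $x$ of width $\eta'$ moves the output state by squared distance $O(\eta'^2pg)$. Informally, $g$ is the number of queries over which errors add coherently. If $x$ is uncertain at scale $\eta$, one expects $g$ to be about $1/\eta$, unless $p$ is very large.

The difficulty is that the algorithm's uncertainty has no single scale. An earlier round may have learned some columns or eigenvalues very accurately, or the value of some complicated function of $x$. All we can say is that the posterior is within relative entropy $h$ of a Gaussian, where $h$ can be almost as large as $d^2$. An average-case bound on $g$ says nothing about such a posterior. We need a bound that fails with probability only $e^{-h}$, and Proposition~\ref{prop:tail} supplies it.

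To prove it, we regard the square root of the density of $x$ as a wavefunction, with a matrix-valued momentum $L$. The gain is controlled by the time that the queried qudit can spend maximally entangled with a reference qudit. A positive-commutator argument in the style of Putnam and Kato~\cite{Putnam,Kato} bounds this time in terms of $L$. The underlying commutation relation is a matrix version of Voiculescu's dual systems~\cite{Voi}. Our version of the argument tolerates a small fraction of arbitrarily large eigenvalues of $L$. This lets us multiply the wavefunction by a high power of $g$. As in the polynomial method~\cite{BBCMW}, doing so shifts the momentum by a bounded amount. The bound is in trace norm, so only a few eigenvalues become large.

\subsection{Discussion}

\paragraph{The exact tradeoff.}
Our exponents $2^{-r}$ and $8^{-r}$ do not match. For $\eps\le d^{-\Omega(1)}$ they place the optimal number of rounds between $(\frac13-o(1))\log_2\log d$ and $\log_2\log d+O(1)$. We expect the upper bound to be tight, but do not prove this. Because of the factor $m^2$, Theorem~\ref{thm:lower} also gives nothing new when $1/\eps\le\log d$.

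\paragraph{Inverse queries.}
The commutator in Lemma~\ref{lem:dwell} changes sign during a query to $Z^\dagger$, so our proof needs forward queries. We leave open whether inverses reduce the number of rounds.

\section{A bootstrap with $r$ rounds}

We first allow the refinement step of~\cite{HKOT} to improve the accuracy by an arbitrary factor.

\begin{lemma}\label{lem:refine}
Let $0<\delta'\le\delta\le1$ and $0<\beta\le\frac12$. Given $V$ with $\dist(Z,V)\le\delta$, one round on one qudit with $O(d^2\delta\,\delta'^{-2}\log(1/\beta))$ queries produces $V'$ with $\dist(Z,V')\le\delta'$, except with probability $\beta$.
\end{lemma}
\begin{proof}
If $\delta>\frac1{32}$, use Proposition~\ref{prop:known}(a) directly. Otherwise put $p=\lfloor1/(32\delta)\rfloor$. Up to phase, $ZV^\dagger=e^{\ii H}$ with $\norm H\le\delta$. Apply Proposition~\ref{prop:known}(a) to $(ZV^\dagger)^p$ with $\alpha=p\delta'/\pi\le\frac1{32}$. This takes $O(pd^2\alpha^{-2}\log(1/\beta))$ queries, as claimed.

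On success the result is within $\frac1{16}$ of $\id$, so up to phase it is $e^{\ii H'}$ with $\norm{H'}\le\frac1{16}$. Return $V'=e^{\ii H'/p}V$, or return $V$ if no such $H'$ exists. Using both inequalities of Lemma~\ref{lem:log},
\[
\dist(Z,V')\le\tfrac1p\min_\theta\norm{pH-H'-\theta\id}\le\pi\alpha/p=\delta'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to reach error $\eps$ in $\dist$, since halving $\eps$ changes the bound by a constant factor. Put
\[
K=\min\{d^{1/2^r},\eps^{-1/(2^r-1)}\},\qquad \delta_i=\eps\,2^iK^{2^i-1}.
\]
Then $\delta_0=\eps$ and $\delta_{i+1}/\delta_i^2=2^{1-i}K/\eps$. Let $s\le r-1$ be the largest index with $\delta_s\le1$.

The first round obtains accuracy $\delta_s$ with failure probability $\frac1{10}$, using the cheaper of Proposition~\ref{prop:known}(a) and (b). If $s<r-1$, then $\delta_{s+1}>1$, so $d^2/\delta_s^2\le2Kd^2/\eps$. If $s=r-1$, then
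\[
\min\Big\{\frac{d^2}{\delta_s^2},\frac{d^{5/2}}{\delta_s}\Big\}
\le\frac{Kd^2}{\eps}\min\Big\{\frac1{\eps K^{2^r-1}},\frac{\sqrt d}{K^{2^{r-1}}}\Big\}\le\frac{Kd^2}\eps.
\]
In both cases this round costs $O(Kd^2/\eps)$.

For $i=s-1,\dots,0$, apply Lemma~\ref{lem:refine} to pass from $\delta_{i+1}$ to $\delta_i$, with failure probability $2^{-i}/10$. These rounds cost $O(Kd^2/\eps)\sum_i(i+1)2^{-i}=O(Kd^2/\eps)$. The total failure probability is at most $\frac3{10}$.
\end{proof}

\section{Key lemma: The gain of an experiment}

Since $\norm\Gamma\to2$ in probability, there is a constant $d_0\ge3$ such that $\Pr[\norm\Gamma\le3]\ge\frac56$ for $d\ge d_0$. We assume $d\ge d_0$ until the proof of Theorem~\ref{thm:lower}.

Fix an experiment with $p\ge1$ queries, and let $Z=e^{\ii x}$ with $x$ Hermitian. The $k$th query is $\exp(\ii x\otimes\Pi_k)$, which we run continuously during the time interval $[k-1,k)$. The known unitaries act instantaneously. Let $\Pi_t$ be the projector in use at time $t$, let $U_t(x)$ be the evolution up to time $t$, and put $\psi_t(x)=U_t(x)\ket0$. Write $\psi(x)$ for the final state on $S\otimes A$. Define
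\[
\tau_x(t,s)=\tfrac1d\,\Pi_t\Tr_S\big(U_t(x)U_s(x)^\dagger\big)\Pi_s.
\]
This is an operator on $A$ of norm at most $1$.

\begin{definition}
The \emph{gain} of the experiment at $x$ is
\[
g(x)=\bigg(\frac1p\int_0^p\Big\lVert\int_0^t\big(\id\otimes\tau_x(t,s)\big)\psi_s(x)\rd s\Big\rVert^2\rd t\bigg)^{1/2}\le p.
\]
\end{definition}

\begin{lemma}\label{lem:sens}
For every $x$ and $\eta>0$, we have $\E\norm{\psi(x+\eta\Gamma)-\psi(x)}^2\le2\eta^2p\,\E g(x+\eta\Gamma)$.
\end{lemma}
\begin{proof}
Let $x'=x+\eta\Gamma$. Differentiating the overlap in time, and using Duhamel's formula, gives
\begin{align*}
\langle\psi(x),\psi(x')\rangle&=1+\ii\eta\int_0^p\langle\psi_t(x),(\Gamma\otimes\Pi_t)\psi_t(x')\rangle\rd t,\\
\partial_a\psi_t&=\ii\int_0^tU_tU_s^\dagger(X_a\otimes\Pi_s)\psi_s\rd s.
\end{align*}
Gaussian integration by parts gives $\E[\xi_a\psi_t(x')]=\eta d^{-1/2}\E[\partial_a\psi_t(x')]$. Summing over $a$ with~\eqref{eq:basis},
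\[
\E\langle\psi(x),\psi(x')\rangle=1-\eta^2\E\int_0^p\Big\langle\psi_t(x),\int_0^t(\id\otimes\tau_{x'}(t,s))\psi_s(x')\rd s\Big\rangle\rd t.
\]
By Cauchy--Schwarz, the outer integral has modulus at most $p\,g(x')$.
\end{proof}

The rest of this section proves the following proposition. Section~\ref{sec:lower} uses only part (b) and Lemma~\ref{lem:sens}.

\begin{proposition}\label{prop:tail}
Let $\gamma$ be a Gaussian of width $\eta$, with any center.
\begin{enumerate}
\item[(a)] For every integer $k\ge1$,
\[
\Pr_{x\sim\gamma}\Big[g(x)>C\log d\cdot\Big(\frac1\eta+p\Big(\frac k{d^2}\Big)^{1/3}\Big)\Big]\le3e^{-k}.
\]
\item[(b)] If a distribution $\mu$ has relative entropy $D(\mu\Vert\gamma)\le h$, then
\[
\E_{x\sim\mu}g(x)\le C\log d\cdot\Big(\frac1\eta+p\Big(\frac{h+1}{d^2}\Big)^{1/3}\Big).
\]
\end{enumerate}
\end{proposition}

\subsection{Momentum and dwell time}

We consider square-integrable functions $v(x)$ on the Hermitian matrices, with values in a Hilbert space. Here $\norm v$ is the $L^2$ norm for Lebesgue measure, and
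\[
\widehat v(L)=(2\pi)^{-d^2/2}\int v(x)e^{-\ii\Tr(Lx)}\rd x.
\]
Say that a bounded function has \emph{bandwidth $q$} if its distributional Fourier transform is supported in $\{L:\norm L_1\le q\}$. Bandwidths add under products and are preserved by adjoints and linear combinations.

For $t\ge0$, the function $x\mapsto\exp(\ii tx\otimes\Pi)$ extends to an entire function whose norm at $x+\ii y$ is at most $e^{t\norm y}$. The operator norm is dual to the trace norm, so the Paley--Wiener--Schwartz theorem~\cite[Theorem~7.3.1]{Hor} shows that this function has bandwidth $t$. Hence every $U_t$ has bandwidth $p$. The function $g^2$ is an integral of products of six such factors, so it has bandwidth $6p$.

For $B>0$ and a Hermitian $L$ with eigenvalues $\lambda_i$, put
\[
e_B(L)=\sum_i(|\lambda_i|-B)_+.
\]
This is the trace-norm distance from $L$ to the operator-norm ball of radius $B$, so it is $1$-Lipschitz in trace norm. Let $\W(B,E)$ be the closed space of $L^2$ functions whose Fourier transforms are supported in $\{L:e_B(L)\le E\}$. Since Fourier supports add under multiplication,
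\begin{equation}\label{eq:shift}
\text{multiplication by a function of bandwidth $q$ maps $\W(B,E)$ into $\W(B,E+q)$.}
\end{equation}

Adjoin a reference qudit $R=\mathbb C^d$ on which the experiment does not act, and let $\ket\Phi=d^{-1/2}\sum_i\ket{ii}\in R\otimes S$. Define $T(x):L^2([0,p];A)\to R\otimes S\otimes A$ by
\[
T\varphi=\int_0^pU_t^\dagger(\ket\Phi\otimes\Pi_t\varphi_t)\rd t,
\qquad\text{so that}\qquad (T^\dagger v)_t=(\bra\Phi\otimes\Pi_t)U_tv.
\]
Then $T^\dagger T$ is the integral operator with kernel $\tau_x(t,s)$. We let $T$ and $T^\dagger$ act pointwise on functions of $x$. The quantity $\norm{T^\dagger v}^2$ is the query time that $v$ spends in the state $\ket\Phi$.

\begin{lemma}\label{lem:dwell}
If $v\in\W(B,E)$ takes values in $R\otimes S\otimes A$, then
\[
\norm{T^\dagger v}^2\le\bigg(\frac{6B}d+p\sqrt{\frac{2(E+p)}{dB}}\bigg)\norm v^2.
\]
\end{lemma}
\begin{proof}
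Choose a smooth real function $f$ with $f(\lambda)=\lambda$ on $[-2B,2B]$, $0\le f'\le1$, and $|f|\le3B$. Put $v_t=U_tv$ and consider the potential
\[
N(t)=\int\big\langle\widehat v_t(L),\,(f(L)^{\mathsf T}\otimes\id_{SA})\,\widehat v_t(L)\big\rangle\rd L.
\]
We have $|N(t)|\le3B\norm v^2$. The known unitaries do not change $N$, because they act on $S\otimes A$ and do not depend on $x$.

During a query, $\partial_tv_t=\ii(x\otimes\Pi_t)v_t$, and so $\partial_t\widehat v_t=-\sum_a(X_a\otimes\Pi_t)\partial_a\widehat v_t$. Integration by parts gives
\begin{equation}\label{eq:comm}
N(p)-N(0)=\int_0^p\!\!\int\big\langle\widehat v_t,(M(L)\otimes\Pi_t)\widehat v_t\big\rangle\rd L\rd t,
\qquad M(L)=\sum_a(\partial_af(L))^{\mathsf T}\otimes X_a.
\end{equation}
This calculation is valid for Schwartz functions $v$, which $U_t$ maps to Schwartz functions. It extends to all of $L^2$ because $f(L)$ and $M(L)$ are bounded.

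Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $L$. Let $f_{ij}\in[0,1]$ be the divided difference $(f(\lambda_i)-f(\lambda_j))/(\lambda_i-\lambda_j)$, read as $f'(\lambda_i)$ when $\lambda_i=\lambda_j$. The derivative of a matrix function is given by $\partial_af(L)=\sum_{ij}f_{ij}\braket{u_i|X_a|u_j}\ket{u_i}\bra{u_j}$. Thus~\eqref{eq:basis} gives
\[
M(L)=\sum_{ij}f_{ij}\ket{\bar u_ju_j}\bra{\bar u_iu_i},
\qquad\text{whereas}\qquad
d\ket\Phi\bra\Phi=\sum_{ij}\ket{\bar u_ju_j}\bra{\bar u_iu_i}.
\]
By~\eqref{eq:shift}, $v_t\in\W(B,E+p)$. So on the support of $\widehat v_t$, at most $\rho=(E+p)/B$ eigenvalues lie outside $[-2B,2B]$. Hence $f_{ij}=1$ for all but $2d\rho$ pairs $(i,j)$. Bounding the operator norm by the Frobenius norm, we get
\[
M(L)\succeq d\ket\Phi\bra\Phi-\sqrt{2d\rho}\,\id.
\]
Substituting in~\eqref{eq:comm} yields $6B\norm v^2\ge d\norm{T^\dagger v}^2-p\sqrt{2d\rho}\,\norm v^2$.
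\end{proof}

\subsection{Large deviations of the gain}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
For (a) we may assume $p\eta\ge1$, since $g\le p$. Set
\[
B=d\cdot\max\big\{2/\eta,\ p(k/d^2)^{1/3}\big\}.
\]

\emph{Step 1: A bound for wavefunctions of small momentum.}
We claim that, for some $b'=O((B/d)\log d)$,
\begin{equation}\label{eq:mean}
\norm{gF}\le b'\norm F\qquad\text{for every scalar function }F\in\W(B,7pk).
\end{equation}
Let $\varphi\in\W(B,8pk)$ take values in $L^2([0,p];A)$. Then $v=T\varphi$ lies in $\W(B,9pk)$. Lemma~\ref{lem:dwell} gives $\norm{T^\dagger v}^2\le b\norm v^2$ with
\[
b=\frac{6B}d+p\sqrt{\frac{20pk}{dB}}\le\frac{11B}d,
\]
where we used $pk/(dB)\le(k/d^2)^{2/3}$. It follows that $\norm v^2=\langle T^\dagger v,\varphi\rangle\le\sqrt b\,\norm v\norm\varphi$, and therefore
\begin{equation}\label{eq:TT}
\norm{T^\dagger T\varphi}\le b\norm\varphi.
\end{equation}

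The gain involves only the part $s<t$ of the kernel of $T^\dagger T$. Call the corresponding operator $\tau_<$. We bound it by the usual dyadic decomposition of a triangle~\cite{KP}. Bisect $[0,p]$ repeatedly, for $\ell=\lceil\log_2d\rceil$ levels. Each level contributes the operator $\sum_J1_{J^+}T^\dagger T1_{J^-}$, where $J$ ranges over the intervals at that level and $J^-,J^+$ are the left and right halves of $J$. Each $1_{J^-}\varphi$ lies in $\W(B,8pk)$, and the intervals are disjoint. So by~\eqref{eq:TT}, this operator maps $\varphi$ to a function of norm at most $b\norm\varphi$. What remains of $\tau_<$ is block diagonal, with blocks of length at most $p/d$ and kernel bounded by $1$. Its norm is at most $p/d\le B/d$. Thus
\[
\norm{\tau_<\varphi}\le b'\norm\varphi,\qquad b'=(11\ell+1)B/d.
\]
Apply this to $\varphi_t=F\cdot(\bra i\otimes\id_A)\psi_t$, which lies in $\W(B,8pk)$, and sum the squares over $i=1,\dots,d$. The result is $p\norm{gF}^2\le b'^2p\norm F^2$, which is~\eqref{eq:mean}.

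\emph{Step 2: Truncating the Gaussian.}
Let $F_\gamma$ be the square root of the density of $\gamma$. The coordinates of $x$ have variance $\eta^2/d$, so $|\widehat F_\gamma|^2$ is a centered Gaussian density with variance $d/(4\eta^2)$ per coordinate. That is, it is the density of $L=(d/2\eta)\Gamma$. Since $B\ge2d/\eta$ and $(y-1)_+\le y_+^2/4$,
\[
e_B(L)\le\frac d{2\eta}\sum_i(|\lambda_i(\Gamma)|-4)_+\le\frac d{8\eta}\sum_i(|\lambda_i(\Gamma)|-3)_+^2.
\]
The last sum is the squared Frobenius distance from $\Gamma$ to $\{X:\norm X\le3\}$, a set of probability at least $\frac12$. By Gaussian isoperimetry, the sum exceeds $2k/d$ with probability at most $e^{-k}$. Outside that event, $e_B(L)\le k/(4\eta)\le pk$. Cutting off the Fourier transform accordingly, we obtain
\[
F_\gamma=F_0+F_1,\qquad F_0\in\W(B,pk),\qquad\norm{F_0}\le1,\qquad\norm{F_1}^2\le e^{-k}.
\]

\emph{Step 3: High moments.}
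Let $a_q=\int g^{2q}|F_0|^2$. Since $g^2$ has bandwidth $6p$, we have $g^{2k}F_0\in\W(B,7pk)$. Now~\eqref{eq:mean} and H\"older's inequality give
\[
a_{2k+1}\le b'^2a_{2k}\le b'^2a_{2k+1}^{2k/(2k+1)}.
\]
Hence $a_{2k+1}\le b'^{\,2(2k+1)}$. Finally, $F_\gamma^2\le2|F_0|^2+2|F_1|^2$, so Markov's inequality gives
\[
\Pr_\gamma[g>2b']\le2\cdot4^{-(2k+1)}+2e^{-k}\le3e^{-k}.
\]
This proves (a).

For (b), let $k(x)$ be the least $k\ge1$ for which $g(x)$ is at most the threshold in (a). Part (a) implies $\E_\gamma e^{k(x)/2}\le C$. The Donsker--Varadhan inequality $\E_\mu\phi\le D(\mu\Vert\gamma)+\log\E_\gamma e^\phi$ then gives $\E_\mu k(x)\le C(h+1)$. The threshold is concave in $k$, so Jensen's inequality finishes the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}

Fix an algorithm as in Theorem~\ref{thm:lower} that makes $Q$ queries. Experiments without queries can be absorbed into the random seed. We run the algorithm on $Z=e^{\ii x}$, where $x$ is a centered Gaussian of width $\sigma=\frac1{48}$.

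For $0<\eta\le\sigma$, let $G_\eta=x+\eta\Gamma$, where $\Gamma$ is independent of $x$ and of the run. The algorithm never sees $G_\eta$. Given $G_\eta$ alone, $x$ is a Gaussian of width $(\eta^{-2}+\sigma^{-2})^{-1/2}\ge\eta/\sqrt2$. We measure what the first $j$ rounds reveal below scale $\eta$ by the conditional mutual information
\[
I_j(\eta)=I(x;Y_{\le j}\mid G_\eta).
\]
Clearly $I_0=0$. Also $I_j(\eta')\le I_j(\eta)$ for $\eta'\le\eta$. To see this, generate $G_\eta$ by adding independent noise to $G_{\eta'}$; the chain rule then gives $I_j(\eta)=I_j(\eta')+I(G_{\eta'};Y_{\le j}\mid G_\eta)$.

\subsection{Bound for one round}

\begin{lemma}\label{lem:round}
For $1\le j\le r$, $0<\eta'\le\eta\le\sigma$, and $p_*>0$,
\[
I_j(\eta')\le I_{j-1}(\eta)+Cm^2Q\bigg[\frac1{p_*}+\frac{\eta'^2}{\eta}+\eta'^2p_*\Big(\frac{I_{j-1}(\eta)+1}{d^2}\Big)^{1/3}\bigg].
\]
\end{lemma}
\begin{proof}
Take $G=G_\eta$ and $G'=G_{\eta'}$ with independent noise. By the chain rule and monotonicity,
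\[
I_j(\eta')\le I_{j-1}(\eta)+I(x;Y_j\mid G',Y_{<j}).
\]
For an experiment in round $j$, write $P_x$ for its outcome distribution on the oracle $e^{\ii x}$. Given $(x,G',Y_{<j})$, the outcomes of the round are independent with these distributions. So for any reference distributions $P^{\mathrm{ref}}$ that depend only on $(G',Y_{<j})$,
\begin{equation}\label{eq:sum}
I(x;Y_j\mid G',Y_{<j})\le\E\sum_{\text{experiments in round }j}D(P_x\Vert P^{\mathrm{ref}}).
\end{equation}
Let $P^{\mathrm{mix}}$ be the outcome distribution of the experiment's POVM on the maximally mixed state. The bound on the readout gives $P_x\le2^mP^{\mathrm{mix}}$.

\emph{Long experiments.} If the experiment makes $p>p_*$ queries, take $P^{\mathrm{ref}}=P^{\mathrm{mix}}$. There are at most $Q/p_*$ such experiments, and each contributes at most $m$ to~\eqref{eq:sum}.

\emph{Short experiments.} If $p\le p_*$, put $\lambda=(p/p_*)^2$ and take $P^{\mathrm{ref}}=(1-\lambda)P_{G'}+\lambda P^{\mathrm{mix}}$. Write $\Hel^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$ and $\Delta=\norm{\psi(x)-\psi(G')}^2$. Every measurement satisfies $\Hel^2(P_x,P_{G'})\le\Delta$, so convexity gives $\Hel^2(P_x,P^{\mathrm{ref}})\le\Delta+2\lambda$.

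The likelihood ratio $z=P_x/P^{\mathrm{ref}}$ is at most $2^m/\lambda$. Integrating the standard inequality $z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2$ (see~\cite{BM}) against $P^{\mathrm{ref}}$ gives
\[
D(P_x\Vert P^{\mathrm{ref}})\le C\big(m+\log(p_*/p)\big)(\Delta+\lambda).
\]
The terms containing $\lambda$ total $O(mp/p_*)$. For the others, use $\log(p_*/p)\le m+p_*/(dp)$. The noise in $G'$ is independent of $(x,Y_{<j})$, so Lemma~\ref{lem:sens} gives
\[
\E[\Delta\mid Y_{<j}]\le2\eta'^2p\,\E[g(G')\mid Y_{<j}]\le2\eta'^2p^2.
\]
We use the first bound against $m$ and the second against $p_*/(dp)$, obtaining
\begin{equation}\label{eq:short}
\E\big[D(P_x\Vert P^{\mathrm{ref}})\mid Y_{<j}\big]\le Cp\Big(\frac m{p_*}+m\eta'^2\E[g(G')\mid Y_{<j}]+\frac{\eta'^2p_*}d\Big).
\end{equation}

It remains to bound the gain. Let $h=h(G,Y_{<j})$ be the relative entropy of the law of $x$ given $(G,Y_{<j})$ from its law given $G$. By definition, $\E h=I_{j-1}(\eta)$. Adding independent noise cannot increase relative entropy. So the law of $G'$ given $(G,Y_{<j})$ has relative entropy at most $h$ from its law given $G$, which is a Gaussian of width at least $\eta/\sqrt2$. The experiment is fixed by $Y_{<j}$, and Proposition~\ref{prop:tail}(b) holds for every experiment. Since $\log d\le m$ and $p\le p_*$,
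\[
\E[g(G')\mid Y_{<j}]\le Cm\Big(\frac1\eta+p_*\E\Big[\Big(\frac{h+1}{d^2}\Big)^{1/3}\Bigm|Y_{<j}\Big]\Big).
\]
Substitute this into~\eqref{eq:short}. The last term of~\eqref{eq:short} is absorbed because $1/d\le d^{-2/3}$. Sum over the short experiments using $\sum p\le Q$, take expectations, and apply Jensen's inequality to $h$.
\end{proof}

\subsection{Bound for $r$ rounds}

A Fano-type argument shows that a successful algorithm must learn a great deal below any scale much larger than $\eps$.

\begin{lemma}\label{lem:fano}
For every constant $C_0$ there is $c_0>0$ such that, for $0<\eta\le\sigma$, the bound $I_r(\eta)\le C_0d^2$ implies $\eps\ge c_0\eta$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $\norm x\le\frac1{16}$ and the output has diamond-norm error at most $\eps$. Then $\Pr[\mathcal E]\ge\frac23-\frac16=\frac12$.

Fix an output. Any two matrices $x,x'$ consistent with $\mathcal E$ have $\dist(e^{\ii x},e^{\ii x'})\le\pi\eps$. By Lemma~\ref{lem:log}, their traceless parts are within Frobenius distance $\pi^2\eps\sqrt d$. Given $G_\eta$, the traceless part of $x$ is Gaussian in $d^2-1$ dimensions, with variance at least $\eta^2/(2d)$ per coordinate. Multiplying its maximum density by the volume of a ball, we see that any ball of that radius has probability at most $(C\eps/\eta)^{d^2-1}$.

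This bounds the probability of $\mathcal E$ when $x$ and $Y_{\le r}$ are drawn independently given $G_\eta$. If $C\eps\ge\eta$ we are done. Otherwise, data processing applied to the indicator of $\mathcal E$ gives
\[
C_0d^2\ge I_r(\eta)\ge\frac{d^2-1}2\log\frac\eta{C\eps}-\log2,
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=Q/d^2$ and
\[
w_0=\min\{\sigma n,\ d^{2/5}\},\qquad w_j=w_0^{1/8^j},\qquad u=w_{r-1}.
\]
Proposition~\ref{prop:known}(c) gives $n\ge c/\eps$, so $\sqrt u=w_0^{4/8^r}\ge c\min\{d^{2/5},1/\eps\}^{4/8^r}$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
n\ge\frac{c\sqrt u}{m^2\eps}.
\end{equation}
Let $C_1\ge d_0$ be a large constant. If $u<C_1m^4$, then~\eqref{eq:goal} follows from $n\ge c/\eps$. This case includes all $d<d_0$. So assume $w_0\ge\dots\ge w_{r-1}\ge C_1m^4$.

We show by induction that
\begin{equation}\label{eq:ind}
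I_j(w_j/n)\le d^2w_j^{-5}\qquad\text{for }0\le j\le r-1.
\end{equation}
The case $j=0$ is trivial. For $j\ge1$, write $w=w_j$, so that $w_{j-1}=w^8$. Apply Lemma~\ref{lem:round} with
\[
\eta=w^8/n\le\sigma,\qquad\eta'=w/n,\qquad p_*=w^{11/2}n.
\]
Since $w^{40}\le w_0^5\le d^2$, the inductive hypothesis gives $I_{j-1}(\eta)+1\le2d^2w^{-40}$. Hence
\[
\frac{I_j(\eta')}{d^2}\le w^{-40}+Cm^2\big(w^{-11/2}+w^{-6}+w^{-35/6}\big)\le w^{-5},
\]
where the last step uses $\sqrt w\ge\sqrt{C_1}\,m^2$. This proves~\eqref{eq:ind}.

For the last round, apply Lemma~\ref{lem:round} with $\eta=u/n$, $\eta'=\sqrt u/(mn)$, and $p_*=m^2n$. As before, $I_{r-1}(\eta)+1\le2d^2u^{-5}$, and so
\[
\frac{I_r(\eta')}{d^2}\le1+Cm^2\big(m^{-2}+m^{-2}+u^{-2/3}\big)=O(1).
\]
Lemma~\ref{lem:fano} now gives $\eps\ge c\sqrt u/(mn)$, which implies~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
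Let $\kappa=\min\{d,1/\eps\}$. The overhead in Theorem~\ref{thm:upper} is at most $\kappa^{1/(2^r-1)}$, which is at most $2$ for $r=\lceil\log_2(1+\log_2\kappa)\rceil$.

Conversely, if $m$ and $Q\eps/d^2$ are $(\log d)^{O(1)}$, then Theorem~\ref{thm:lower} gives $8^{-r}\log\kappa=O(\log\log d)$. That is,
\[
r\ge\frac13\log_2\frac{\log\kappa}{\log\log d}-O(1).
\]
For large $d$, the hypothesis on $\eps$ gives $\log\log d\le\sqrt{\log\kappa}$, so $r=\Omega(\log\log\kappa)$.
\end{proof}

\begin{thebibliography}{ZWYZ26}

\bibitem[BBC+01]{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{J.~ACM} 48, 2001.

\bibitem[BM98]{BM} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4, 1998.

\bibitem[DOS23]{DOS} A.~Dutkiewicz, T.~E.~O'Brien, and T.~Schuster. The advantage of quantum control in many-body Hamiltonian learning. arXiv:2304.07172.

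\bibitem[DRY18]{DRY} J.~Duchi, F.~Ruan, and C.~Yun. Minimax bounds on stochastic batched convex optimization. \emph{COLT}, 2018.

\bibitem[HKOT23]{HKOT} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS}, 2023. arXiv:2302.14066.

\bibitem[HLY26]{HLY} E.~He, Z.~Li, and Y.~Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.

\bibitem[Hor83]{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem[Kat68]{Kato} T.~Kato. Smooth operators and commutators. \emph{Studia Math.} 31, 1968.

\bibitem[KP70]{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.

\bibitem[KU17]{KU} N.~Kura and M.~Ueda. Finite-error metrological bounds on the multi-parameter Hamiltonian estimation. arXiv:1708.09556.

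\bibitem[PRCS16]{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Ann.\ Statist.} 44, 2016.

\bibitem[Put67]{Putnam} C.~R.~Putnam. \emph{Commutation Properties of Hilbert Space Operators and Related Topics}. Springer, 1967.

\bibitem[SZ26]{SZ} N.~Scully and S.~Zhou. Near-optimal parallel unitary process tomography in diamond distance. arXiv:2609.36127.

\bibitem[Voi98]{Voi} D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. \emph{Invent.\ Math.} 132, 1998.

\bibitem[Yua16]{Yuan} H.~Yuan. Sequential feedback scheme outperforms the parallel scheme for Hamiltonian parameter estimation. \emph{Phys.\ Rev.\ Lett.} 117:160801, 2016.

\bibitem[ZWYZ26]{ZWYZ} C.~Zheng, K.~Wang, X.~Yu, and Z.~Zhang. Quantum memory advantage for nonadaptive unitary tomography. arXiv:2612.11096.

\end{thebibliography}
\end{document}
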